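\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Afine}{A_{\mathrm{fine}}}
\newcommand{\Anull}{A_{\mathrm{null}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\qedd}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Nearly sharp worst-case bounds for simulated annealing in change-points analysis via minimum description length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~Minimum description length (MDL) segmentations are commonly computed by stochastic search. We study the Metropolis chain with birth, death and shift moves for the additive MDL criterion of piecewise integer-valued autoregressions of order at most $P_0$, with no minimum segment length. For every count series of length $n$, its relaxation time at inverse temperature $\beta$ is $O(n^{1+\beta(P_0+3)/2}\log n)$. For each fixed $\beta\ge1$ and $P_0$, some series attains this bound up to the logarithm. In $T\ge n^5$ steps from the finest segmentation, a suitable constant temperature brings the criterion within $O(n\log n/\log T)$ of its minimum. For $P_0\le1$ and $T\le2^{n/100}$, no adaptive schedule with inverse temperatures at least $1/n$ improves this order in the worst case. The upper bound rests on a Poincar\'e inequality that only requires the cost of splitting a segment to be bounded above. It therefore also applies to Bayesian samplers with an unknown number of change-points. A polynomial relaxation bound persists for INGARCH means carried across change-points, whereas one autoregressive coefficient shared by all segments can make the chain exponentially slow.

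\medskip
{\bf Keywords:} GINAR($p$) model $\cdot$ multiple change-points $\cdot$ minimum description length $\cdot$ simulated annealing $\cdot$ crossover $\cdot$ spectral gap
\end{minipage}
\end{center}

\section{Introduction}
Nonstationary count series are often described by autoregressions whose parameters change at unknown times. Building on the generalized integer-valued autoregressive (GINAR) process of Latour (1998), Sheng and Wang (2023) studied the following multiple change-points (MCP) model.

\begin{definition}
Let $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$. On its $j$-th segment $\tau_{j-1}<t\le\tau_j$, an MCP-GINAR process follows
$$X_t=\alpha_{1,j}\circ_GX_{t-1}+\dots+\alpha_{p_j,j}\circ_GX_{t-p_j}+\varepsilon_t .$$
Here $\alpha\circ_GX$ is a sum of $X$ independent and identically distributed counts with mean $\alpha$, and the innovations $\varepsilon_t$ have mean $\gamma_j$.
\end{definition}

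The change-points of such models are estimated by minimizing a penalized quasi-likelihood. Consistency of the exact minimizer has been studied by Davis and Yau (2013), Diop and Kengne (2021) and Sheng and Wang (2023). In applications, however, the reported segmentation is often the output of a stochastic search. Davis et al.\ (2006) introduced a genetic algorithm for this purpose, and variants are used by Lu et al.\ (2010), Doerr et al.\ (2017) and Li and Lu (2024). Metropolis chains that add, delete and move change-points are used for posterior sampling and for optimization (Barry and Hartigan, 1993; Green, 1995; Lavielle and Lebarbier, 2001).

Sheng and Wang (2023) identified premature convergence as the main weakness of the search. They added one-point crossover and a local perturbation step inspired by simulated annealing (Kirkpatrick et al., 1983), and supported the resulting algorithm by simulation. This raises three questions. How deep can the traps of the MDL criterion be? How long does annealing need to leave them? What can crossover do that annealing cannot?

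Existing theory does not answer them. Hajek (1988) characterizes the convergent cooling schedules through the depth of the deepest trap, which is the unknown quantity here. The polynomial mixing bounds of Yang et al.\ (2016) for variable selection, and of Kim and Ro\v{c}kov\'a (2023) for dyadic segmentations, require the posterior to concentrate on one model. The latter authors also show that tree-based moves can mix slowly. The bounds of Berger et al.\ (2005) and Bordewich and Kang (2014) control the interaction across a cut from both sides, but the gain from a change-point has no upper bound that is free of the data.

This article makes three contributions. Throughout, no minimum segment length is imposed.

First, we determine the worst-case relaxation time of the birth--death--shift chain for the additive MDL criterion, up to one logarithm. For fixed $\beta\ge1$ and maximal order $P_0$ it is $n^{1+\beta(P_0+3)/2}$ (Theorems \ref{upper} and \ref{lower}). The upper bound holds for every data set, with no condition on the model or on the number, size or spacing of the changes. It applies to all additive criteria with a bounded splitting cost. In particular, it covers a reversible-jump sampler for independent segment parameters, provided the ratio of maximal to marginal likelihood is bounded (Corollary \ref{bayes}).

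Second, we determine the worst-case accuracy of annealing. From the finest segmentation, $T\ge n^5$ steps leave an excess description length $O(n\log n/\log T)$. When $P_0\le1$ and $T\le2^{n/100}$, no schedule with inverse temperatures at least $1/n$ does better by more than a constant factor (Theorem \ref{schedule}). Annealing is thus a polynomial approximation scheme, but it can need exponentially many steps to find the exact minimizer.

Third, we explain the role of crossover. An inequality between two parents and their children gives a polynomial relaxation time for some non-additive criteria (Theorem \ref{cross}). These include piecewise INGARCH models with unrestricted nonnegative intercepts and means carried across change-points. With a single shared autoregressive coefficient, the relaxation time can be exponential (Theorem \ref{shared}).

For additive criteria, dynamic programming finds the exact minimizer from $O(n^2)$ segment costs (Jackson et al., 2005), and similar recursions sample exactly (Fearnhead, 2006). Our bounds describe stochastic search and do not improve on those algorithms. The lower bounds use constructed series with polynomially large counts.

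The proof of Theorem \ref{upper} uses the encoding of canonical paths of Jerrum and Sinclair (1989), and weighted paths as in Diaconis and Stroock (1991). The reduction to a single component of disagreement between two samples (Lemma \ref{cube}) is used for spin systems by Galanis and \v{S}tefankovi\v{c} (2026). Chen et al.\ (2025) use a related reduction for matchings. In our problem the components can be arbitrarily long. The new step is to weight each move by a first or last hitting probability of a third, independent segmentation. The weights along every path then sum to a constant, which yields the correct exponent.

Section 2 defines the criterion and the chain. Section 3 states the main results, Section 4 treats crossover, and Section 5 concludes. The proofs are in the Appendix.

\section{MDL criterion and annealing chain}
The data $X_{1-P_0},\dots,X_n$ are arbitrary nonnegative integers, and $n\ge2$. All probabilities refer to the algorithm. A \emph{segmentation} is a set $A$ with $\{0,n\}\subset A\subset\{0,\dots,n\}$. It has $m(A)=|A|-2$ change-points. Its segments are the integer intervals $(s,u]$ between consecutive points of $A$.

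\subsection{Poisson quasi-likelihood cost}
Let $d(x,\xi)=x\log(x/\xi)-x+\xi\ge0$. Up to a term free of $\xi$, this is the negative Poisson quasi-log-likelihood. Put $\xi_t(\theta)=\gamma+\sum_{k=1}^p\alpha_kX_{t-k}$, where $\gamma\ge0$, $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. The cost of an interval $I$ and the description length of $A$ are
\begin{align}
c(I)&=\log n+\min_{0\le p\le P_0}\Big\{\log(p\vee1)+\frac{p+1}{2}\log|I|+\inf_\theta\sum_{t\in I}d\big(X_t,\xi_t(\theta)\big)\Big\},\label{cost}\\
H(A)&=\sum_{I\text{ segment of }A}c(I).\label{H}
\end{align}

\begin{remark}\label{splitrem}
If $I$ is split into intervals $I_1$ and $I_2$, the order and parameters fitted on $I$ may be used on both parts. Hence
\begin{equation}\label{split}
c(I_1)+c(I_2)\le c(I)+\Lambda
\end{equation}
holds for all data, with
\begin{equation}\label{Lambda}
\Lambda=\frac{P_0+3}{2}\log n+\log(P_0\vee1).
\end{equation}
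\end{remark}

\subsection{Simulated annealing}
Two segmentations are \emph{adjacent}, written $A\sim A'$, if they differ by one of three moves. A \emph{birth} adds a change-point and a \emph{death} removes one. A \emph{shift} moves a change-point to another site strictly between its two neighbours.

With probability $1/2$ the chain does nothing. Otherwise it draws a site $t\in\{1,\dots,n-1\}$ and one of three actions, both uniformly. The actions are to switch the status of $t$, to move the nearest change-point on the left to $t$, and to move the nearest change-point on the right to $t$. A shift is void if $t\in A$ or if there is no such change-point. Thus each adjacent $A'$ is proposed with probability $1/(6(n-1))$. It is accepted with probability $\min\{1,e^{-\beta(H(A')-H(A))}\}$. Simulated annealing lets the inverse temperature $\beta$ vary from step to step.

For fixed $\beta$ the chain is reversible with respect to $\pi(A)\propto e^{-\beta H(A)}$. Summing over unordered adjacent pairs, define
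\begin{equation}\label{trel}
\mathcal D(f)=\sum_{A\sim A'}\min\{\pi(A),\pi(A')\}\big(f(A)-f(A')\big)^2,\qquad
\trel=6(n-1)\sup_f\frac{\Var_\pi f}{\mathcal D(f)} .
\end{equation}
The relaxation time $\trel$ is the inverse spectral gap. Since the chain is lazy, its state $A_T$ after $T$ steps from $A_0$ satisfies (Diaconis and Stroock, 1991, Proposition 3)
\begin{equation}\label{tv}
\|\mathrm{Law}(A_T)-\pi\|_{\mathrm{TV}}\le\tfrac12\,\pi(A_0)^{-1/2}e^{-T/\trel}.
\end{equation}

\begin{remark}
Our setting differs from that of Sheng and Wang (2023) in three ways.

(a) Their criterion has a further term $\log m$, which we read as $\log(m\vee1)$. It changes each weight by a factor in $[n^{-\beta},1]$, so by (\ref{trel}) it multiplies $\trel$ by at most $n^\beta$.

(b) They forbid short segments. A hard constraint violates (\ref{split}) and is not covered here. A surcharge between $0$ and $s$ on short segments is covered, and adds at most $2s$ to $\Lambda$.

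(c) Their perturbation step accepts only improvements and is embedded in a genetic algorithm. We analyse the Metropolis form of annealing, with the order of each segment optimized exactly.
\end{remark}

\section{Main result}
Theorems \ref{upper} and \ref{lower} concern the relaxation time. Theorems \ref{approx} and \ref{schedule} concern the description length that annealing reaches.

\medskip\noindent\emph{\textbf{Notations:}}
\begin{itemize}
\item $\Anull=\{0,n\}$, $\Afine=\{0,1,\dots,n\}$ and $H^*=\min_AH(A)$.
\item $\bar m=\E_\pi m(A)\le n-1$ is the mean number of change-points under $\pi$.
\end{itemize}
\emph{\textbf{Assumption:}}
\begin{itemize}
\item[(S)] $H$ has the additive form (\ref{H}), with finite costs that satisfy (\ref{split}) for some $\Lambda\ge0$.
\end{itemize}
By Remark \ref{splitrem}, the MDL cost (\ref{cost}) satisfies (S) for every series.

\begin{theorem}\label{upper}
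{\rm\bf(Upper bound)} Under (S), for every $\beta\ge0$ and every $f$,
\begin{equation}\label{poincare}
\Var_\pi f\le28\,e^{\beta\Lambda}\log(2+\bar m)\,\mathcal D(f).
\end{equation}
Hence $\trel\le168\,n\,e^{\beta\Lambda}\log(2+\bar m)$. In particular, for the cost (\ref{cost}) and every count series,
$$\trel\le168\,(P_0\vee1)^\beta\,n^{1+\beta(P_0+3)/2}\log(n+1).$$
\end{theorem}

Inequality (\ref{poincare}) does not involve the proposal probabilities. It gives relaxation time at most $28\rho^{-1}e^{\beta\Lambda}\log(2+\bar m)$ for any Metropolis--Hastings chain that proposes each birth, death and shift with probability at least $\rho$. The next theorem shows that the exponent is exact.

\begin{theorem}\label{lower}
{\rm\bf(Lower bound)} Fix $P_0\ge0$ and $\beta\ge1$, and use the cost (\ref{cost}). There is $c_0>0$ such that, for all large $n$, some series with counts at most $n^{20}$ has
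$$\trel\ge c_0\,n^{1+\beta(P_0+3)/2}.$$
\end{theorem}

We now turn from relaxation to optimization.

\begin{theorem}\label{approx}
{\rm\bf(Approximation)} Use the cost (\ref{cost}), with $\Lambda$ as in (\ref{Lambda}). Run the chain at a fixed $\beta>0$ from any $A_0$ for
$$T\ge168\,n\,e^{\beta\Lambda}\big(n+\beta H(A_0)\big)\log(n+1)$$
steps. For every count series, with probability at least $1-5/n$,
$$H(A_T)-H^*\le\beta^{-1}\min\big\{(m(A_T)+1)\log n,\;n\big\}.$$
\end{theorem}

Since $H(\Afine)=n\log n$, the number of steps from $\Afine$ does not depend on the data. Also $H(A)\ge(m(A)+1)\log n$. The choice $\beta=1+1/\epsilon$ with $0<\epsilon\le1$ therefore gives $H(A_T)\le(1+\epsilon)H^*$ in $n^{O(1/\epsilon)}$ steps. One might hope that cooling does much better than a constant temperature. The next theorem rules this out in the worst case when $P_0\le1$.

\begin{theorem}\label{schedule}
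{\rm\bf(Worst-case accuracy of annealing)} Use the cost (\ref{cost}). Let $n$ be large, $T\ge n^5$ and $A_0=\Afine$.

(i) For every count series, the constant value $\beta=\log T/(2\Lambda)$ gives
$$H(A_T)-H^*\le\frac{2n\Lambda}{\log T}$$
with probability at least $1-5/n$.

(ii) Suppose that $P_0\in\{0,1\}$, that $4$ divides $n$, and that $T\le2^{n/100}$. There is a series with counts at most $n^{20}$ with the following property. For every rule that chooses $\beta_k\ge1/n$ from the data and the trajectory before step $k$,
$$\min_{k\le T}H(A_k)-H^*\ge\frac{n\log n}{200\log T}$$
with probability at least $1-6\cdot2^{-n/200}$.
\end{theorem}

For $P_0\le1$ the bound in (i) is at most $4n\log n/\log T$, so the two parts match up to a constant. Annealing for maximum matchings shows a similar contrast between approximate and exact solutions (Sasaki and Hajek, 1988). The series in (ii) is built from two-level systems, the mechanism of slow cooling described by Huse and Fisher (1986).

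Theorem \ref{upper} also applies to Bayesian change-point models. Give $A$ prior weight proportional to $q^{m(A)}$, with $0<q\le1$, and give the segments independent parameters with law $\nu$. For any conditional densities $p_\theta$, put
$$L_I(\theta)=\prod_{t\in I}p_\theta(X_t\mid X_s,\,s<t),\qquad M(I)=\int L_I\,d\nu .$$
The \emph{collapsed sampler} is our chain with $\beta=1$ and $c(I)=-\log(qM(I))$.

The \emph{reversible-jump sampler} keeps the parameters and never computes $M(I)$. It proposes the same moves, and draws the parameters of the one or two new segments from $\nu$. In place of the idle step, it picks a uniform time and proposes a new parameter from $\nu$ for the segment containing it. All proposals are accepted by the Metropolis--Hastings rule.

\begin{corollary}\label{bayes}
Suppose that $0<M(I)<\infty$ and $\sup_\theta L_I(\theta)\le R\,M(I)$ for all intervals $I$. The inverse spectral gap is at most $168\,nRq^{-1}\log(n+1)$ for the collapsed sampler, and at most $168\,nR^3q^{-1}\log(n+1)$ for the reversible-jump sampler.

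Consider in particular the exact likelihood of the INAR($p$) model with binomial thinning and Poisson innovations. Let the priors be independent, uniform on $[0,1]$ for each $\alpha_k$ and exponential with mean $x_*\ge\max(1,\max_tX_t)$ for $\gamma$. Then one may take $R=e(1+nx_*)^{p+1}$.
\end{corollary}

\section{Genetic algorithm}
\subsection{Crossover and the island model}
The obstruction in Theorem \ref{schedule}(ii) disappears when good parts of different segmentations can be combined. For $t=0,\dots,n$, let island $t$ hold one segmentation $E_t$ containing $t$. At each step choose a pair $s<t$ uniformly, and form the child $(E_s\cap[0,s])\cup(E_t\cap[t,n])$. The child replaces $E_t$ if its description length is not larger.

\begin{proposition}\label{islands}
Let $H$ be additive, with a minimizer that has $m^*$ change-points. From any initial population, $E_n$ becomes a minimizer after at most $(m^*+1)n(n+1)/2$ steps in expectation.
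\end{proposition}

This algorithm carries out Bellman's recursion in random order, following the principle of Doerr et al.\ (2011). We record it for its contrast with Theorem \ref{schedule}(ii): it needs $O(n^3)$ expected steps on series where annealing needs exponentially many.

\subsection{A crossover inequality for non-additive criteria}
The one-point crossover of $A$ and $B$ at $t\in\mathbb Z$, with a seam of $h$ change-points, is
$$C_t^h(A,B)=\big[(A\cap[0,t))\cup[t,t+h)\cup(B\cap[t+h,n])\big]\cap\{0,\dots,n\}.$$

Our example is the MCP-INGARCH model, which Sheng and Wang (2023) propose for further study. On segment $j$ let
$$\xi_t=\gamma_j+\sum_{k=1}^{p_j}\alpha_{k,j}X_{t-k}+\sum_{l=1}^{q_j}b_{l,j}\xi_{t-l},\qquad 0\le p_j\le P_0,\quad 0\le q_j\le Q_0 .$$
The intercepts range over $[0,\infty)$, the presample means are fixed, and the fitted means are carried across change-points. Let $H(A)$ be the infimum, over all orders and parameters, of $\sum_td(X_t,\xi_t)$ plus a penalty for each segment. The penalty is a function of the orders and the length, is nondecreasing in the length, and lies in $[0,\lambda]$. This criterion is not of the form (\ref{H}).

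\begin{theorem}\label{cross}
Let $H$ be any real function of the segmentation. Suppose that, for all $A,B,t$ and for $h'\in\{h,h+1\}$,
\begin{equation}\label{crossineq}
H\big(C_t^{h'}(A,B)\big)+H\big(C_t^{h'}(B,A)\big)\le H(A)+H(B)+\Gamma .
\end{equation}
Then $\trel\le12\cdot4^{h+1}n^2e^{\beta\Gamma}$. The MCP-INGARCH criterion satisfies (\ref{crossineq}) for every count series, with $h=Q_0+1$ and $\Gamma=(2Q_0+4)\lambda$.
\end{theorem}

For MDL penalties $\lambda=O(\log n)$, so the bound is polynomial for fixed $\beta$ and maximal orders. It counts evaluations of $H$ and does not address the cost of one evaluation.

\subsection{A shared coefficient}
Genetic algorithms are also used when a parameter is common to all segments (Lu et al., 2010; Li and Lu, 2024). The simplest such criterion for counts is
$$H_{\rm sh}(A)=\sum_{j}\Big(\log n+\tfrac12\log|I_j|\Big)+\inf_{\alpha\in[0,1],\,\gamma_j\ge0}\ \sum_j\sum_{t\in I_j}d(X_t,\alpha X_{t-1}+\gamma_j),$$
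where the $I_j$ are the segments of $A$.

\begin{theorem}\label{shared}
There is $c_0>0$ such that, for each fixed $\beta>0$ and all large $n$, some series with counts at most $n^{20}$ has $\trel\ge\exp(c_0\beta n\log n)$ under $H_{\rm sh}$.
\end{theorem}

The series in the proof can be explained either by persistence or by many level shifts. With a shared coefficient, the chain cannot pass from one explanation to the other one segment at a time.

\section{Conclusion and discussion}
When each segment has its own parameters, the price of a single unnecessary change-point controls the relaxation time on every data set, and the resulting exponent is exact for $\beta\ge1$. Annealing therefore approximates the minimum description length in polynomially many steps. It can still need exponentially many steps to find the exact minimizer, or to relax when a coefficient is shared.

Several questions remain. We do not know whether the logarithm in Theorem \ref{upper} is necessary. We have not treated hard minimum spans, and Theorem \ref{schedule}(ii) is proved only for $P_0\le1$ and for our three moves. Finally, the lower bounds are worst-case statements, and series with a few long segments may be much easier.

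\section*{Appendix}
Suppose that $H$ is additive and that two segmentations both contain $s$ and $u$. Exchanging their points in the open interval $(s,u)$ only redistributes their segments. It therefore preserves the product of their $\pi$-probabilities. We call this the \emph{exchange identity}.

A \emph{block} of the pair $(A,B)$ is an interval $(s,u)$ between consecutive points of $A\cap B$. Write $A^{s,u}=(A\setminus(s,u))\cup(B\cap(s,u))$.

\begin{lemma}\label{cube}
If $H$ is additive and $A,B$ are independent with law $\pi$, then
$$2\Var_\pi f\le\E\sum_{\text{blocks }(s,u)}\big(f(A)-f(A^{s,u})\big)^2 .$$
\end{lemma}

\pf{Lemma \ref{cube}}
Give the blocks independent uniform signs $\sigma_i$. Let $A_\sigma$ contain $A\cap B$, agree with $A$ on the positive blocks, and agree with $B$ on the negative ones. Exchanges preserve $A\cap B$, so by the exchange identity $(A_\sigma,A_{-\sigma})$ has the law of $(A,B)$.

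Given $(A,B)$, write $f(A_\sigma)=\sum_Sa_S\prod_{i\in S}\sigma_i$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. Then
$$\E_\sigma\big(f(A_\sigma)-f(A_{-\sigma})\big)^2=4\sum_{|S|\text{ odd}}a_S^2\le4\sum_S|S|a_S^2=\sum_i\E_\sigma\big(f(A_\sigma)-f(A_{\sigma^i})\big)^2 .$$
Take expectations over $(A,B)$.\qedd

\pf{Theorem \ref{upper}}
Put $K=e^{\beta\Lambda}\ge1$. By (\ref{split}), $\pi(A)\le K\pi(A\cup\{v\})$ for all $A$ and $v$.

\emph{Step 1: paths.} Fix $A$, $B$ and a block $(s,u)$. For $v\in(A\cup B)\cap[s,u]$ define
$$Z_v=(A\setminus(s,v))\cup(B\cap(s,v))\cup\{v\},\qquad Z_v'=(B\setminus(s,v))\cup(A\cap(s,v))\cup\{v\}.$$
Then $Z_s=A$ and $Z_u=A^{s,u}$. The pair $(Z_v,Z_v')$ arises from $(A\cup\{v\},B\cup\{v\})$ by an exchange on $(s,v)$, and $v$ already belongs to $A$ or $B$. Hence
\begin{equation}\label{enc}
\pi(A)\pi(B)\le K\pi(Z_v)\pi(Z_v'),\qquad Z_v\cap Z_v'=(A\cap B)\cup\{v\}.
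\end{equation}

Let $v<v'$ be consecutive points of $(A\cup B)\cap[s,u]$. To obtain $Z_{v'}$ from $Z_v$, delete $v$ if $v\notin B$ and insert $v'$ if $v'\notin A$. So the step is trivial, a death, a birth or a shift. Discard the trivial steps.

The directed edge $(Z_v,Z_{v'})$ of a remaining step determines both $v$ and $v'$. This is clear for a shift. For a death, $v'$ is the point following the deleted one. For a birth, $v$ is the point preceding the inserted one. Call $v$ the \emph{anchor} of the step if $\pi(Z_v)\le\pi(Z_{v'})$, and otherwise call $v'$ the anchor. The anchor is also determined by the directed edge.

\emph{Step 2: weights.} Let $Y$ have law $\pi$. Put $p_v=\Pr(v\in Y)>0$ and $\eta=1/(1+\bar m)$. Set $\omega_s=\omega_u=1$, and for $s<v<u$ set
$$\omega_v=\eta p_v+\begin{cases}\Pr\big(v\in Y,\ Y\cap B\cap(s,v)=\emptyset\big),&v\in B\setminus A,\\[2pt]
\Pr\big(v\in Y,\ Y\cap A\cap(v,u)=\emptyset\big),&v\in A\setminus B.\end{cases}$$
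The event in the first line says that $v$ is the first point of $Y\cap B$ in the block, so these events are disjoint. The event in the second line says that $v$ is the last point of $Y\cap A$ in the block, so these are disjoint too. Therefore $\sum_{s<v<u}\omega_v\le\eta\bar m+2\le3$.

An interior point anchors at most two steps, and each of $s,u$ anchors at most one. Writing $\omega(e)$ for the weight of the anchor of a step $e$, we get $\sum_e\omega(e)\le8$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\big(f(A)-f(A^{s,u})\big)^2\le8\sum_e\frac{(\nabla_ef)^2}{\omega(e)},
\end{equation}
where $\nabla_ef$ is the increment of $f$ along $e$.

\emph{Step 3: congestion.} Fix a directed edge $e$ that occurs in some path. Let $v$ be its anchor and $Z=Z_v$ the corresponding endpoint, so that $\pi(Z)$ is the smaller of the two endpoint probabilities. We claim that
\begin{equation}\label{cong}
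\sum_{(A,B,(s,u))\text{ using }e}\frac{\pi(A)\pi(B)}{\omega_v}\le K\pi(Z)\big(1+2\log(2+\bar m)\big).
\end{equation}
Divide the triples into three classes: $v\in A\cap B$, $v\in B\setminus A$, and $v\in A\setminus B$.

Within each class, $Z'=Z_v'$ determines the triple. Indeed, the class and (\ref{enc}) give $A\cap B$. The block is the one whose closure contains the two points determined by $e$. Exchanging $Z$ and $Z'$ on $(s,v)$ gives $A\cup\{v\}$ and $B\cup\{v\}$, and the class says which of $A,B$ contains $v$.

In the first class $\omega_v=1$, so by (\ref{enc}) this class contributes at most $K\pi(Z)$.

For the second class, define $S(Y)=\max(Y\cap Z\cap[0,v))$. Let $F$ be the distribution function of $S(Y)$ given $v\in Y$. It depends only on $e$. By (\ref{enc}), $s=S(Z')$. Since $B\cap(s,v)=Z\cap(s,v)$, we have
$$\omega_v=p_v\big(F(S(Z'))+\eta\big).$$
Moreover $v\in Z'$. So the second class contributes at most
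$$K\pi(Z)\,\E\Big[\frac1{F(S(Y))+\eta}\,\Big|\,v\in Y\Big]\le K\pi(Z)\int_0^1\frac{dz}{z+\eta}=K\pi(Z)\log(2+\bar m).$$
The inequality holds because $\Pr(F(S(Y))\le z\mid v\in Y)\le z$ for $z\in[0,1]$.

For the third class, use $U(Y)=\min(Y\cap Z\cap(v,n])$ and $\bar F(r)=\Pr(U(Y)\ge r\mid v\in Y)$. Here $u=U(Z')$ and $A\cap(v,u)=Z\cap(v,u)$, so $\omega_v=p_v(\bar F(U(Z'))+\eta)$. The same bound follows, which proves (\ref{cong}).

Each adjacent pair gives two directed edges. Lemma \ref{cube}, (\ref{cs}) and (\ref{cong}) now yield
$$\Var_\pi f\le8K\big(1+2\log(2+\bar m)\big)\mathcal D(f)\le28K\log(2+\bar m)\,\mathcal D(f).$$
The remaining statements follow from (\ref{trel}) and (\ref{Lambda}).\qedd

The lower bounds use large counts, for which the cost is close to a sum of squares. Given $G\in[1,n]$ and integers $y_t$ with $|y_t|\le2n$, put
\begin{equation}\label{embed}
g=n^{10},\qquad x=\lceil g^2/(2G)\rceil,\qquad X_t=x+gy_t .
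\end{equation}
For large $n$ these counts lie in $[1,n^{20}]$. Norms below are Euclidean.

\begin{lemma}\label{gauss}
The following hold for large $n$, uniformly in $G$, $y$ and the interval $I$.

(a) If $\xi_t=x+g\hat y_t$ with $|\hat y_t|\le3n$, then $\sum_{I}d(X_t,\xi_t)\le G\sum_I(y_t-\hat y_t)^2+n^{-2}$.

(b) If $V\subset\mathbb R^I$ is a linear space containing the constants and $\xi\in V$ is nonnegative, then $\sum_Id(X_t,\xi_t)\ge G\,\mathrm{dist}(y,V)^2-n^{-2}$.
\end{lemma}

\pf{Lemma \ref{gauss}}
Note that $g/x\le2n^{-9}$. By Taylor's formula, $d(X_t,\xi_t)=(X_t-\xi_t)^2/(2\zeta_t)$ for some $\zeta_t$ between $X_t$ and $\xi_t$. In (a) this equals $G(y_t-\hat y_t)^2(1+O(n^{-8}))$, so the total error is $O(n^{-4})$.

For (b), let $r$ be the residual of the projection of $y$ on $V$, so that $\|r\|\le2n^{3/2}$. Put $z=gr/x$, so that $|z_t|=O(n^{-7})$. For every $z_t>-1$ we have $d(X_t,\xi_t)\ge X_t\log(1+z_t)-z_t\xi_t$. Since $z\perp V$, we have $\sum z_t\xi_t=0$ and $\sum z_tX_t=g^2\|r\|^2/x$. Also
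$$\sum_IX_t\big(z_t-\log(1+z_t)\big)=\frac{g^2\|r\|^2}{2x}\big(1+O(n^{-7})\big).$$
So the sum in (b) is at least $G\|r\|^2-O(n^{-3})$.\qedd

\pf{Theorem \ref{lower}}
Write $P=P_0$ and $\kappa=(P+1)/2$. Constants $C$ depend only on $P$ and $\beta$.

\emph{Step 1: the series.} Choose $t_*=n/2+O(1)$, with $t_*+1$ divisible by $P$ if $P\ge1$. Use (\ref{embed}) with $G=(2\kappa+3)\log n$. If $P=0$, let $y_t=\mathbf 1\{t=t_*\}$. If $P\ge1$, let
$$y_t=\lfloor t/P\rfloor\quad(t<t_*),\qquad y_t=\lfloor(t+1)/P\rfloor\quad(t\ge t_*),$$
so that $y_t=y_{t-P}+1+\mathbf 1\{t=t_*\}$. The admissible fit $\xi_t=X_{t-P}+g$, or $\xi_t=x$ if $P=0$, is exact except at $t_*$. By Lemma \ref{gauss}(a),
\begin{equation}\label{cup}
c(I)\le\log n+\kappa\log|I|+G\,\mathbf 1\{t_*\in I\}+C .
\end{equation}

\emph{Step 2: a matching bound from below.} We show that, for a constant $C_1$ and all $I$,
\begin{equation}\label{clow}
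c(I)\ge\log n+\kappa\log|I|+G\,\mathbf 1\{t_*\in I\}\big(1-C_1/|I|\big)-C .
\end{equation}
For intervals of bounded length this is trivial after enlarging $C_1$ and $C$. So let $|I|$ exceed a large constant. Let $R_p(I)$ be the residual sum of squares on $I$ in the unconstrained regression of $y_t$ on $(1,y_{t-1},\dots,y_{t-p})$. By Lemma \ref{gauss}(b), the infimum in (\ref{cost}) is at least $GR_p(I)-1$.

Let $p<P$. The interval $I$ contains at least $|I|/(2P)-C$ disjoint pairs $\{t-1,t\}$ such that $y_t-y_{t-1}=1$ and the preceding $P-1$ increments vanish. On such a pair the regressors coincide and the responses differ by one, which contributes at least $1/2$ to $R_p(I)$. Hence $GR_p(I)-1\ge2G\ge G+\kappa\log n$, as required.

For $p=P$, it suffices to show that $R_P(I)\ge1-C/|I|$ when $t_*\in I$. If $P=0$, then $R_0(I)=1-1/|I|$. Let $P\ge1$ and $r_t=(1,y_{t-1},\dots,y_{t-P})$. The residuals of any fit have the form $e_t=\mathbf 1\{t=t_*\}+\phi^\top r_t$. Put $\varrho^2=\sum_{t\in I\setminus\{t_*\}}e_t^2$.

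One of the ranges $t\le t_*-1$ and $t\ge t_*+P$ contains at least $|I|/3$ points of $I$. Let $t_0$ be its endpoint nearest to $t_*$, and let the sign $\pm$ point away from $t_*$. Within this range the differences $r_{t+1}-r_t$ run cyclically through the last $P$ unit vectors. Since $r_{t_*}-r_{t_0}$ is bounded and has first coordinate zero, $\phi^\top r_{t_*}$ is a combination of $e_{t_0\pm i}$, $0\le i\le P$, with bounded coefficients. The cyclic structure also gives
$$e_{t_0\pm i}=2e_{t_0\pm(i+jP)}-e_{t_0\pm(i+2jP)},\qquad1\le j\le J,$$
with $J$ of order $|I|$. Averaging over $j$ gives $|e_{t_0\pm i}|\le3\varrho/\sqrt J$. Therefore
$$1=e_{t_*}-\phi^\top r_{t_*}\le|e_{t_*}|+C\varrho|I|^{-1/2}\le(e_{t_*}^2+\varrho^2)^{1/2}(1+C^2/|I|)^{1/2}.$$
This proves (\ref{clow}).

\emph{Step 3: intervals without $t_*$.} Call $e^{-\beta c(I)}$ the weight of $I$, and let the weight of a partition be the product over its parts. Let $\mathcal Z(I)$ be the total weight of all partitions of $I$ into intervals. Suppose that $t_*\notin I$. A partition into $k$ parts has a part of length at least $|I|/k$. It is determined by the index of that part and the lengths of the others. Since $\beta\ge1$ and $\kappa\ge1/2$, we have $\sum_{j\le n}n^{-\beta}j^{-\beta\kappa}\le2n^{-1/2}$. So (\ref{clow}) gives
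\begin{equation}\label{Z}
\mathcal Z(I)\le Cn^{-\beta}|I|^{-\beta\kappa}\sum_{k\ge1}k^{1+\beta\kappa}(Cn^{-1/2})^{k-1}\le Cn^{-\beta}|I|^{-\beta\kappa}.
\end{equation}

\emph{Step 4: the bottleneck.} Put $\rho=n^{-\beta(1+\kappa)}$. Fix a constant $\ell\ge1$ with $C_1G/\ell\le\frac12\log n$. Let $\mathcal S$ be the set of segmentations in which the segment containing $t_*$ has length at most $\ell$.

Consider a move from $A\notin\mathcal S$ into $\mathcal S$. One endpoint of the new segment containing $t_*$ must be a newly inserted point, and the other belongs to $A$. So each $A$ has at most $C$ such moves. Moreover, the segment $(a,b]$ of $A$ that contains $t_*$ has an endpoint within distance $\ell$ of $t_*$.

Suppose this endpoint is $a$; the other case is symmetric. There are at most $C$ choices of $a$, and $\mathcal Z((0,a])\le C\rho$ by (\ref{Z}). If $b=n$, the segment $(a,b]$ has weight at most $C\rho e^{-\beta G}$. If $b<n$, one of $j=b-a$ and $n-b$ is at least $n/6$. By (\ref{clow}) and (\ref{Z}), these values of $b$ together contribute at most
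$$C\rho e^{-\beta G}\sum_{\ell<j\le n}n^{-\beta}e^{\beta C_1G/j}\le C\rho e^{-\beta G}\big(n^{-\beta/2}\log n+Cn^{1-\beta}\big)\le C\rho e^{-\beta G},$$
where we split the sum at $j=\log n$. The segmentations from which $\mathcal S$ can be entered thus have total weight at most $C\rho^2e^{-\beta G}$. By (\ref{cup}), $\Anull$ has weight at least $\rho e^{-\beta G}/C$. Hence $\mathcal D(\mathbf 1_{\mathcal S})\le C\rho\,\pi(\Anull)$.

Finally, $A^\circ=\{0,t_*-1,t_*,n\}$ lies in $\mathcal S$. A singleton costs $\log n$, so (\ref{cup}) and (\ref{clow}) give $H(A^\circ)\le(2\kappa+3)\log n+C\le H(\Anull)$. Both $\mathcal S$ and its complement therefore have probability at least $\pi(\Anull)$, and $\Var_\pi\mathbf 1_{\mathcal S}\ge\pi(\Anull)/2$. By (\ref{trel}), $\trel\ge n/(C\rho)$. Since $1+\kappa=(P+3)/2$, the theorem follows.\qedd

\pf{Theorem \ref{approx}}
Since $H\ge0$, we have $\log(1/\pi(A_0))\le n\log2+\beta H(A_0)$. By Theorem \ref{upper} and (\ref{tv}), the law of $A_T$ is within $1/n$ of $\pi$. Next, $\pi(A)\le e^{-\beta(H(A)-H^*)}$. Hence
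\begin{align*}
\pi\big\{\beta(H(A)-H^*)>(m(A)+1)\log n\big\}&\le\sum_An^{-m(A)-1}=\frac{(1+1/n)^{n-1}}n\le\frac en,\\
\pi\big\{\beta(H(A)-H^*)>n\big\}&\le2^{n-1}e^{-n}\le\frac1n .
\end{align*}
The three errors sum to less than $5/n$.\qedd

\pf{Theorem \ref{schedule}}
(i) Here $e^{\beta\Lambda}=\sqrt T$ and $\beta H(\Afine)\le n\log T$. The condition of Theorem \ref{approx} therefore holds for $T\ge n^5$ and large $n$. The excess is at most $n/\beta$.

(ii) \emph{Step 1: the series.} Let $n=4M$ and $\Delta=\log n/(4\log T)$. Use (\ref{embed}) with
$$G=\tfrac32\big(2\log n-\tfrac12\log3-\Delta\big),\qquad y_0=0,\qquad(y_{4i+1},\dots,y_{4i+4})=(n,0,1,0).$$
Call the sites $4i$ and $4i+1$ the \emph{frame}. Call the intervals $(4i+1,4i+4]$, $0\le i<M$, the \emph{cells}.

Let $I$ be a pair of consecutive times or a cell, and let bars denote means over $I$. Then $\sum_I(y_t-\bar y)y_{t-1}\le0$. For pairs this holds because the increments of $y$ alternate in sign. For a cell the sum equals $-(n+1)/3$. At $(\alpha,\gamma)=(0,\bar X)$, the convex function $\sum_Id(X_t,\gamma+\alpha X_{t-1})$ therefore has zero derivative in $\gamma$ and nonnegative derivative in $\alpha$. So order zero is optimal on $I$, and by Lemma \ref{gauss} the infimum in (\ref{cost}) is $G\sum_I(y_t-\bar y)^2+O(n^{-2})$.

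Suppose that the frame is present. A cell with two, one or no interior change-points then costs, respectively,
$$3\log n,\qquad3\log n+b,\qquad3\log n-\Delta',$$
where $b=\frac12\log n+O(1)$ and $\Delta'=\Delta+O(n^{-2})=\Delta(1+o(1))$. Here we used the sums of squares $1/2$ for $(0,1)$ and $2/3$ for $(0,1,0)$. The two states with one change-point have exactly the same cost.

Every segmentation containing the frame has $H\le2n\log n$. Every other segmentation has a segment containing adjacent values $0$ and $n$, so it has $H\ge Gn^2/2-1$. As $\beta_k\ge1/n$, a proposal that breaks the frame is accepted with probability at most $e^{-n}$. At a cost of $Te^{-n}$ in probability, we may replace the chain by one that rejects all such proposals.

\emph{Step 2: a potential for all temperatures.} Let $N_j$ be the number of cells with $j$ interior change-points, and put $\Phi=2^{N_0}(3/2)^{N_1}$. Initially $\Phi=1$. Shifts do not change $\Phi$. In a cell with one change-point, the death and the birth are equally likely, and both are accepted. They multiply $\Phi$ by $4/3$ and $2/3$, so their effects cancel in expectation. At the current inverse temperature $\beta$, the remaining moves give
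$$\frac{\E(\Phi_{k+1}-\Phi_k\mid\text{past})}{\Phi_k}=\frac{e^{-\beta b}\,\big(2N_2-e^{-\beta\Delta'}N_0\big)}{12(n-1)}\le e^{-\beta b}.$$

If $\beta\Delta'>\log2$, then $\beta b\ge(2\log2+o(1))\log T$, so this ratio is at most $1/T$. If $\beta\Delta'\le\log2$, the ratio is nonpositive unless $N_0<4N_2$. In that case
$$\log_2\Phi_k\le0.8(N_0+N_2)+0.6N_1\le0.8M .$$
In all cases, $\E\Phi_{k+1}\le(1+1/T)\E\Phi_k+2^{0.8M}$. So $\E\Phi_k\le2eT2^{0.8M}$ for $k\le T$. By Markov's inequality and a union bound,
$$\Pr\big(N_0\ge0.9M\text{ at some step }k\le T\big)\le2eT^22^{-n/40}\le2e\,2^{-n/200}.$$
When $N_0<0.9M$, emptying all cells lowers $H$ by at least $M\Delta'/10\ge n\log n/(200\log T)$.\qedd

\pf{Corollary \ref{bayes}}
If $I$ is split into $I_1$ and $I_2$, then $M(I)=\int L_{I_1}L_{I_2}\,d\nu\le R\,M(I_1)M(I_2)$. Also $R\ge1$. So (S) holds with $e^\Lambda=R/q$, and Theorem \ref{upper} gives the first bound.

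For the reversible-jump sampler, $\pi$ is the marginal posterior of $A$. Given $A$, the parameters are independent, with $\nu$-densities $L_I/M(I)\le R$. Let $f$ be square integrable and put $\bar f(A)=\E(f\mid A)$. Split the Dirichlet form into the part $\mathcal E_1$ from moves that change $A$ and the part $\mathcal E_2$ from parameter updates.

For $A\sim A'$, let $\psi,\psi'\le R^2$ be the joint densities for the segments that belong only to $A$ and only to $A'$. Take as reference measure the posterior on the common segments and $\nu$ on the others. The stationary flow from $A$ to $A'$ has density
$$\frac{\min\{\pi(A)\psi,\pi(A')\psi'\}}{6(n-1)}\ge\frac{\min\{\pi(A),\pi(A')\}}{6nR^2}\,\psi\psi' .$$
By Jensen's inequality, $\mathcal E_1\ge\mathcal D(\bar f)/(6nR^2)$.

Each segment is selected for a parameter update with probability at least $1/(2n)$, and $\min(\psi,\psi')\ge\psi\psi'/R$ for densities bounded by $R$. The Efron--Stein inequality then gives $\mathcal E_2\ge\E\Var(f\mid A)/(2nR)$. Now use $\Var f=\Var_\pi\bar f+\E\Var(f\mid A)$ and (\ref{poincare}).

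Finally, the INAR($p$) likelihood on $I$ is a sum of nonnegative multiples of terms
$$\gamma^Se^{-|I|\gamma}\prod_{k=1}^p\alpha_k^{a_k}(1-\alpha_k)^{N_k-a_k},\qquad S\le|I|x_*,\quad N_k\le nx_* .$$
It suffices to bound the ratio of the supremum to the prior mean for each term. For the factor in $\alpha_k$, the ratio is at most $N_k+1$. The factor in $\gamma$ has supremum at most $S!/|I|^S$ and prior mean $x_*^{-1}S!/(|I|+1/x_*)^{S+1}$. Its ratio is at most $e(1+nx_*)$.\qedd

\pf{Proposition \ref{islands}}
The child and $E_t$ agree on $[t,n]$. So the cost of $E_t$ on $(0,t]$ never increases. After the pair $(s,t)$ is drawn, it is at most the cost of $E_s$ on $(0,s]$ plus $c((s,t])$. Let $0=\tau_0<\dots<\tau_{m^*+1}=n$ be a minimizer. By induction, $E_n$ is a minimizer once the pairs $(\tau_0,\tau_1),(\tau_1,\tau_2),\dots$ have appeared in this order. Each takes $n(n+1)/2$ steps in expectation.\qedd

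\pf{Theorem \ref{cross}}
Join $A=C_{-h}^h(B,A)$ to $B=C_{n+1}^h(B,A)$ by the steps
$$C_t^h(B,A)\to C_t^{h+1}(B,A)\to C_{t+1}^h(B,A).$$
The first is trivial or a birth at $t+h$. The second is trivial or a death at $t$. There are at most $2n$ nontrivial steps, and a directed edge determines $t$.

Fix such an edge, and let $Z=C_t^{h'}(B,A)$ be its less probable endpoint. Put $Z'=C_t^{h'}(A,B)$. By (\ref{crossineq}), $\pi(A)\pi(B)\le e^{\beta\Gamma}\pi(Z)\pi(Z')$. The pair $(Z,Z')$ determines $(A,B)$ outside the seam, so at most $4^{h+1}$ pairs have the same $Z'$. The pairs using the edge thus have total mass at most $4^{h+1}e^{\beta\Gamma}\pi(Z)$. The Cauchy--Schwarz inequality gives $\Var_\pi f\le2n\,4^{h+1}e^{\beta\Gamma}\mathcal D(f)$, which is the first assertion.

For the MCP-INGARCH criterion, take any fits of $A$ and $B$, and fit $C_t^{h'}(A,B)$ as follows. Up to time $t$, use the parameters of $A$. On the singletons $t+1,\dots,t+h'-1$ that lie in the sample, use orders $(0,0)$ and intercepts equal to the fitted means of $B$. Afterwards use the parameters of $B$. Since $h'-1\ge Q_0$, this reproduces the means of $A$ up to time $t$ and those of $B$ after time $t$.

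Fit the other child symmetrically. The two children then have the same total of the terms $d(X_t,\xi_t)$ as the two parents. Each parental segment leaves at most one piece in the children, except for at most one segment per parent, which leaves two. There are also at most $2(Q_0+1)$ singletons. So the total penalty increases by at most $(2Q_0+4)\lambda$. Take infima over the parental fits.\qedd

\pf{Theorem \ref{shared}}
Use (\ref{embed}) with $y_t=\lfloor t/10\rfloor$ and $G=\frac32\log n$. Put $y_t^-=y_{t-1}$ and $\delta_t=y_t-y_{t-1}-1/10$. Then $\|\delta\|^2=0.09n+O(1)$, and the sum of $\delta$ over any interval lies in $(-1,1)$.

The fit $\alpha=1$, $\gamma=g/10$ gives $H_{\rm sh}(\Anull)\le G\|\delta\|^2+2\log n$. Let $B$ be the segmentation into the constant stretches of $y$. The fit $\alpha=0$ gives $H_{\rm sh}(B)\le(0.1+o(1))n\log n\le G\|\delta\|^2$.

Let $\epsilon<1/20$ be a small positive constant, and let $m(A)=k=\lfloor\epsilon n\rfloor$. Write $\Pi$ for centring within the segments $I_j$ of $A$, and put $s_j=\sum_{I_j}\delta_t$. Let $V$ be spanned by $y^-$ and the indicators of the segments. Then
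\begin{equation}\label{dist}
\mathrm{dist}(y,V)^2=\|\delta\|^2-\sum_j\frac{s_j^2}{|I_j|}-\frac{\langle\Pi\delta,y^-\rangle^2}{\|\Pi y^-\|^2}.
\end{equation}

We have $s_j^2/|I_j|\le1/2$ unless $I_j$ is a singleton at a multiple of $10$. In that case the term equals $0.81$, and the term of the next segment, if there is one, is at most $0.1$. So the sum in (\ref{dist}) is at most $(k+2)/2$.

Within each segment, the partial sums of $\Pi\delta$ are bounded by $2$ and end at zero. Summation by parts gives $|\langle\Pi\delta,y^-\rangle|\le n/5$. Since $|y_t^--t/10|\le1$ and $\sum_j|I_j|^3\ge n^3/(k+1)^2$,
$$\|\Pi y^-\|\ge\Big(\sum_j\frac{|I_j|^3-|I_j|}{1200}\Big)^{1/2}-\sqrt n\ge\frac{\sqrt n}{50\,\epsilon}$$
for small $\epsilon$ and large $n$. The last term in (\ref{dist}) is therefore at most $100\epsilon^2n$. By Lemma \ref{gauss}(b),
$$H_{\rm sh}(A)\ge k\log n+G\Big(\|\delta\|^2-\frac{k+2}2-100\epsilon^2n\Big)-1\ge G\|\delta\|^2+\frac\epsilon8\,n\log n,$$
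provided $\epsilon$ is a small enough absolute constant.

Take $f=\mathbf 1\{m(A)<k\}$. Then $\mathcal D(f)\le n2^n\max_{m(A)=k}\pi(A)$. Since $f(\Anull)=1$ and $f(B)=0$, we have $\Var_\pi f\ge\frac12\min\{\pi(\Anull),\pi(B)\}$. The theorem follows from (\ref{trel}) with $c_0=\epsilon/16$.\qedd

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barry, D. and Hartigan, J. A. (1993). A Bayesian analysis for change point problems. \emph{J. Amer. Statist. Assoc.} 88, 309--319.

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields} 131, 311--340.

Bordewich, M. and Kang, R. J. (2014). Subset Glauber dynamics on graphs, hypergraphs and matroids of bounded tree-width. \emph{Electron. J. Combin.} 21(4).

Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2025). Faster mixing of the Jerrum--Sinclair chain. arXiv:2504.02740.

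Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.

Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electron. J. Stat.} 7, 381--411.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 36--61.

Diop, M. L. and Kengne, W. (2021). Piecewise autoregression for general integer-valued time series. \emph{J. Statist. Plann. Inference} 211, 271--286.

Doerr, B., Eremeev, A., Neumann, F., Theile, M. and Thyssen, C. (2011). Evolutionary algorithms and dynamic programming. \emph{Theoret. Comput. Sci.} 412, 6020--6035.

Doerr, B., Fischer, P., Hilbert, A. and Witt, C. (2017). Detecting structural breaks in time series via genetic algorithms. \emph{Soft Comput.} 21, 4707--4720.

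Fearnhead, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. \emph{Stat. Comput.} 16, 203--213.

Galanis, A. and \v{S}tefankovi\v{c}, D. (2026). Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. \emph{Biometrika} 82, 711--732.

Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 311--329.

Huse, D. A. and Fisher, D. S. (1986). Residual energies after slow cooling of disordered systems. \emph{Phys. Rev. Lett.} 57, 2203--2206.

Jackson, B., Scargle, J. D., et al.\ (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Process. Lett.} 12, 105--108.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. \emph{SIAM J. Comput.} 18, 1149--1178.

Kim, J. and Ro\v{c}kov\'a, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

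Kirkpatrick, S., Gelatt, C. D. and Vecchi, M. P. (1983). Optimization by simulated annealing. \emph{Science} 220, 671--680.

Latour, A. (1998). Existence and stochastic structure of a non-negative integer-valued autoregressive process. \emph{J. Time Ser. Anal.} 19, 439--455.

Lavielle, M. and Lebarbier, E. (2001). An application of MCMC methods for the multiple change-points problem. \emph{Signal Process.} 81, 39--53.

Li, M. and Lu, Q. (2024). changepointGA: an R package for fast changepoint detection via genetic algorithms. arXiv:2410.15571.

Lu, Q., Lund, R. and Lee, T. C. M. (2010). An MDL approach to the climate segmentation problem. \emph{Ann. Appl. Stat.} 4, 299--319.

Sasaki, G. H. and Hajek, B. (1988). The time complexity of maximum matching by simulated annealing. \emph{J. ACM} 35, 387--403.

Sheng, D. and Wang, D. (2023). Change-points analysis for generalized integer-valued autoregressive model via minimum description length principle. arXiv:2307.00466.

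Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.

\endgroup
\end{document}
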